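# Translation invariant fair scores on $\mathbb R^d$ and Wasserstein distances: the critical order is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fair score is a loss computed from a fixed number $m$ of independent draws from a model and from one observation, whose expectation is smallest when the model is the law of the observation. Squared maximum mean discrepancies (MMD) are divergences of fair scores with $m=2$. We determine which Wasserstein spaces on $\mathbb R^d$ can be metrized, in the sense of having the same convergent sequences, by a fair score with translation invariant divergence. In every dimension, the order $\alpha>0$ is attainable if and only if $\alpha<3/4$. No order is attainable with $m\le3$, every order below $1/2$ is attainable with $m=10$, and $m$ must tend to infinity as $\alpha$ increases to $3/4$. We also prove that, whatever $m$, convergence for such a divergence does not imply Wasserstein convergence of order $1$.

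**Keywords:** fair score, proper scoring rule, Maximum Mean Discrepancy, translation invariance, Wasserstein distance.

## 1 Introduction

**Background.** In ensemble forecasting and conditional generative modelling, the model is available through simulation and each case comes with a single observation. The loss is then a function of finitely many simulated points and one observed point. It is called fair if its expectation is minimized by the true distribution (Ferro, 2014). The standard examples are the kernel scores, whose divergences are squared Maximum Mean Discrepancies (MMD). They are widely used for training; see for instance Lang et al. (2026) and Shen et al. (2026).

Wasserstein distances control moments as well as weak convergence, but their sample versions give biased training objectives (Bellemare et al., 2017; Bińkowski et al., 2018). One would therefore like a fair score that induces the Wasserstein topology. Its divergence should also be translation invariant, so that the comparison of two forecasts does not depend on an arbitrary origin. This paper determines when these requirements are compatible.

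**Related works.** The metrization of weak convergence by MMDs is studied by Sriperumbudur et al. (2010), Simon-Gabriel et al. (2023) and Barp et al. (2024). Kanagawa et al. (2022) obtain Wasserstein convergence towards a fixed target from kernel Stein discrepancies. Vayer and Gribonval (2023) bound Wasserstein distances by MMDs on model classes.

Our starting point is Modeste and Dombry (2024), who classify translation invariant MMDs with continuous kernels and show that they do not metrize the Wasserstein spaces of order $\alpha\ge1$. They metrize these spaces by adding a squared difference of moments, which destroys invariance. For $\alpha<1$, they prove that the energy distance $d_\alpha$ is topologically weaker than $W_\alpha$ and stronger than every $W_\beta$ with $\beta<\alpha$. They conjecture that $d_\alpha$ and $W_\alpha$ are not equivalent.

MMDs are the quadratic members of a much larger class. On finite spaces, Frongillo et al. (2022) show that the proper losses that can be estimated without bias are exactly the polynomial ones. To our knowledge, the topologies induced on $\mathbb R^d$ by fair scores of higher degree have not been studied.

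**Main contributions.** Consider fair scores with $m$ simulated points, one observation and a translation invariant divergence. We prove the following in every dimension $d$.

- Some such score metrizes the Wasserstein space of order $\alpha>0$ if and only if $\alpha<3/4$ (Theorem 6).
- No order can be metrized with $m\le3$. The case $m=2$ contains the conjecture of Modeste and Dombry. Ten points suffice for each $\alpha<1/2$, and no fixed $m$ suffices for all $\alpha<3/4$ (Theorem 6).
- No such score controls Wasserstein convergence of order $1$ (Corollary 8).

The negative results need no regularity of the score. They use the fact that the square root of any fair divergence is equivalent to a pseudometric on finitely supported measures, with constants depending only on $m$ (Proposition 3).

**Structure of the paper.** Section 2 presents fair scores and their metric properties. Section 3 states the main theorem, followed by the obstructions and the construction from which it results. Section 4 concludes, and Section 5 contains the proofs.

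**Notation.** We write $\mathcal P_f$ for the finitely supported probability measures on $\mathbb R^d$, and $\mathcal P^\alpha$ for the probability measures with a finite moment of order $\alpha$. The translate of $\mu$ by $y$ is $\tau_y\mu$, and $\hat\mu$ is its characteristic function. We set $\langle x\rangle=1+\|x\|$ and $a\wedge b=\min(a,b)$. We identify $\mathbb Z$ with the integer points of the first coordinate axis. Finally, $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 Fair scores and their divergences

### 2.1 Preliminary: fair scores and convex polynomials

We assume $m\ge2$ throughout. This loses nothing, since a score may ignore some of its arguments.

**Definition 1.** *For $S:(\mathbb R^d)^m\times\mathbb R^d\to\mathbb R$, let $S(\mu,\nu)=\mathbb E\,S(X_1,\dots,X_m;Y)$, where $X_i\sim\mu$ and $Y\sim\nu$ are independent. We call $S$ a fair score of size $m$ if its divergence*
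$$D(\mu,\nu)=S(\mu,\nu)-S(\nu,\nu)$$
*is nonnegative on $\mathcal P_f\times\mathcal P_f$. The score is called translation invariant if $D(\tau_y\mu,\tau_y\nu)=D(\mu,\nu)$ for all $\mu,\nu\in\mathcal P_f$ and $y\in\mathbb R^d$.*

Invariance is required of the divergence only, and $S$ itself may depend on the origin.

**Example 1.** For a positive definite kernel $k$, the score $k(x_1,x_2)-k(x_1,y)-k(x_2,y)$ is fair of size $2$. Its divergence is the squared MMD $d_k^2$.

A function $F$ on $\mathcal P_f$ is a *polynomial of degree at most $m$* if, on the measures supported by any given finite set, it is such a polynomial of the weights. Equivalently, $F(\mu)=\int k\,\mathrm d\mu^{\otimes m}$ for a unique symmetric function $k$, called its *kernel*. We also write $k$ for the associated $m$-linear form on signed measures. The derivatives of $F$ at $\mu$, in a finitely supported direction $\sigma$ of total mass zero, are denoted by $F'(\mu;\sigma)$ and $F''(\mu;\sigma)$.

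The next statement is essentially known (Gneiting and Raftery, 2007; Frongillo et al., 2022).

**Proposition 2.** *A function $D$ is the divergence of a fair score of size $m$ if and only if*
$$D(\mu,\nu)=\Phi(\nu)-\Phi(\mu)-\Phi'(\mu;\nu-\mu) \tag{1}$$
*for a convex polynomial $\Phi$ of degree at most $m$. If $k$ is the kernel of $\Phi$, one can take*
$$S(x_1,\dots,x_m;y)=(m-1)\,k(x_1,\dots,x_m)-m\,k(x_1,\dots,x_{m-1},y). \tag{2}$$
*The only choice of $\Phi$ that vanishes at all Dirac masses is $\Phi(\mu)=-\int D(\mu,\delta_y)\,\mu(\mathrm dy)$.*

We call this last choice the *potential* of the score. It is nonpositive, and it is translation invariant when $D$ is. The Hessian $Q_\mu(\sigma)=\Phi''(\mu;\sigma)$ is a nonnegative quadratic form in $\sigma$, whose bilinear form we denote by $Q_\mu(\sigma,\sigma')$.

### 2.2 Metric properties and growth

Fair divergences need not be symmetric, but they remain close to squared distances.

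**Proposition 3.** *There is a constant $C_m$ such that, for every fair score of size $m$ and all $\mu_0,\dots,\mu_n\in\mathcal P_f$,*
$$D(\mu_0,\mu_1)\le C_mD(\mu_1,\mu_0),\qquad D(\mu_0,\mu_n)^{1/2}\le C_m\sum_{i=1}^nD(\mu_{i-1},\mu_i)^{1/2}.$$

Symmetrizing $\sqrt D$ and taking the infimum over chains thus gives a pseudometric equivalent to $\sqrt D$. Related quasi-metric estimates for convex polynomials in finite dimension go back to Bruna et al. (1988).

For a translation invariant score, the function
$$\rho(x)=D(\delta_0,\delta_x)$$
plays the role of the variogram. The chain $\delta_0,\delta_x,\dots,\delta_{nx}$ shows that the quadratic growth bound for variograms holds for every $m$.

**Corollary 4.** *A translation invariant fair score of size $m$ satisfies $\rho(nx)\le C_m^2n^2\rho(x)$ for all integers $n\ge1$ and $x\in\mathbb R^d$.*

What is new for $m\ge4$ is that the Hessian can vanish at every Dirac mass.

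**Example 2.** On $\mathbb R$, let $F_\mu$ be the distribution function of $\mu$, let $g(u)=u-2u^3+u^4$, and set $\Phi(\mu)=-\int g(F_\mu(x))\,\mathrm dx$. Then $Q_\mu(\sigma)=12\int F_\mu(1-F_\mu)F_\sigma^2\,\mathrm dx$, so $\Phi$ is the potential of a translation invariant fair score of size $4$. It satisfies
$$D\big(\delta_0,(1-t)\delta_0+t\delta_x\big)=(2t^3-t^4)|x|.$$
For an MMD, the left-hand side always equals $t^2\rho(x)$.

## 3 Metrizing the Wasserstein space with fair scores

### 3.1 Background and main result

Let $W_\alpha$ be the Wasserstein distance of order $\alpha>0$ on $\mathcal P^\alpha$. We only use its topology: $W_\alpha(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ weakly and $\|x\|^\alpha$ is uniformly integrable under $(\mu_n)$. Given weak convergence, the latter condition amounts to the convergence of the moments of order $\alpha$ (Villani, 2003, Theorem 7.12).

**Definition 5.** *A fair score metrizes $\mathcal P^\alpha$ if it is integrable under $\mu^{\otimes m}\otimes\nu$ for all $\mu,\nu\in\mathcal P^\alpha$ and if, for all $(\mu_n),\mu$ in $\mathcal P^\alpha$,*
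$$D(\mu_n,\mu)\to0\iff W_\alpha(\mu_n,\mu)\to0.$$

**Theorem 6.** *Fix $d\ge1$. Let $\mathcal A_m$ be the set of orders $\alpha>0$ such that some translation invariant fair score of size $m$ metrizes $\mathcal P^\alpha$. Then:*

1. *$\bigcup_{m}\mathcal A_m=(0,3/4)$;*
2. *$\mathcal A_2=\mathcal A_3=\emptyset$ and $(0,1/2)\subset\mathcal A_{10}$;*
3. *for every $m$, there is $\alpha_m<3/4$ such that $\mathcal A_m\subset(0,\alpha_m)$.*

In particular, the increasing sequence $(\mathcal A_m)$ never stabilizes. Since $\mathcal A_2$ is empty, no translation invariant MMD metrizes a Wasserstein space, and the energy distance $d_\alpha$ is not equivalent to $W_\alpha$.

### 3.2 Two obstructions

The first obstruction says that, to control the moment of order $\alpha$, the function $\rho$ must grow faster than $|x|^{2\alpha}$.

**Proposition 7.** *Let $\alpha>0$. Suppose that a translation invariant fair score satisfies $\rho(x)=O(|x|^{2\alpha})$ on $\mathbb Z$. Then there are $\mu_n\in\mathcal P_f$ such that*
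$$D(\mu_n,\delta_0)\to0\qquad\text{and}\qquad\int\|x\|^\alpha\,\mu_n(\mathrm dx)=1.$$

By Corollary 4, the hypothesis always holds for $\alpha=1$.

**Corollary 8.** *For every translation invariant fair score, there are $\mu_n\in\mathcal P_f$ with $D(\mu_n,\delta_0)\to0$ and $W_1(\mu_n,\delta_0)=1$.*

The order $1$ is optimal here, because each smaller order is controlled by an energy distance (Modeste and Dombry, 2024, Theorem 13).

On the other hand, continuity of $D$ for $W_\alpha$ forces $Q_{\delta_0}(\delta_x-\delta_0)=O(|x|^{2\alpha})$. A metrizing score therefore needs $\rho$ to grow faster than its Hessian at a Dirac mass, as in Example 2. The second obstruction limits this possibility.

**Proposition 9.** *For every $m$ there is $\theta_m<3/2$ with the following property. If $\theta\ge\theta_m$ and a translation invariant fair score of size $m$ satisfies $Q_{\delta_0}(\delta_x-\delta_0)=O(|x|^\theta)$ on $\mathbb Z$, then $\rho(x)=O(|x|^\theta)$ on $\mathbb Z$. For $m\le3$, this holds for every $\theta>0$.*

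A model case explains the exponent. Suppose that $\rho(x)=|x|^\theta$ on $\mathbb R$ with $\theta>1$, and that $Q_{\delta_0}=0$. For $\nu=(1-t)\delta_0+t\delta_1$, we then have $D(\delta_0,\nu)=O(t^3)$. Comparing with the point forecast $\delta_h$ gives
$$D(\delta_0,\nu)\ge t-(1-t)h^\theta-t(1-h)^\theta,$$
which is of order $t^{\theta/(\theta-1)}$ for the best $h$. Hence $\theta\le3/2$. Proposition 9 deals with arbitrary scores and also excludes the endpoint.

### 3.3 Scores metrizing the Wasserstein space for $\alpha<3/4$

**Proposition 10.** *For every $\alpha\in(0,3/4)$ there is $m=m(\alpha)$ such that, in every dimension, some continuous fair score of size $m$ metrizes $\mathcal P^\alpha$. Its divergence is nonnegative on $\mathcal P^\alpha\times\mathcal P^\alpha$ and invariant under all isometries of $\mathbb R^d$, and*
$$|S(x_1,\dots,x_m;y)|\le C\langle y\rangle^\alpha\prod_{i=1}^m\langle x_i\rangle^\alpha. \tag{3}$$
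*For $\alpha<1/2$, one can take $m=10$.*

The score is built on the line and then averaged over projections. On the line, it comes from a convex polynomial of the form
$$\Phi=B+A^2\Big(1+\frac{B^*}{16}\Big)+\Lambda G. \tag{4}$$
Here $B$ and $B^*$ are the quadratic forms of bounded MMDs, $A$ is an invariant substitute for the moment of order $\alpha$, and $\Lambda$ is a constant.

The idea of adding a squared moment comes from Modeste and Dombry (2024, Theorem 14). Their moment is linear in $\mu$, whereas our $A$ is concave, so that $A^2$ is not convex. The factor containing $B^*$ repairs this defect at small scales, and $G$ repairs it at large scales. The polynomial $G$ has a Hessian that vanishes at Dirac masses, and its construction is the main step.

**Example 3.** Let $\alpha<1/2$ and $2\alpha<\theta<1\wedge3\alpha$. Put $\varphi_p(x)=\sum_{j\ge0}2^{jp}(2^{-j}x\wedge1)$, and let $R_j$ be the range of $j$ independent draws from $\mu$. In Equation (4), one can take
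$$A(\mu)=\mathbb E\big[2\varphi_\alpha(R_3)-\varphi_\alpha(R_4)\big],\qquad G(\mu)=\mathbb E\big[\varphi_\theta(R_4)-2\varphi_\theta(R_3)+2\varphi_\theta(|X_1|)\big],$$
with $B,B^*$ as in Section 5.3 and $\Lambda$ large enough.

**Remark 11.** The restriction to a single observation is essential. Let $k$ be the Gaussian kernel, and let $X,X'\sim\mu$ and $Y,Y'\sim\nu$ be independent. The translation invariant divergence
$$d_k^2(\mu,\nu)+\big(\mathbb E\|X-X'\|^\alpha-\mathbb E\|Y-Y'\|^\alpha\big)^2$$
comes from a loss with four simulated points and two observations. It metrizes $\mathcal P^\alpha$ for every $\alpha>0$. Indeed, along a tight sequence, $\|X_n-X_n'\|^\alpha$ is uniformly integrable exactly when $\|X_n\|^\alpha$ is.

## 4 Conclusion

**Summary.** Among translation invariant fair scores with one observation, two thresholds appear. Wasserstein convergence of order $\alpha$ can be controlled exactly when $\alpha<1$, and MMDs already achieve this. It can be metrized exactly when $\alpha<3/4$, and MMDs never achieve this. Larger ensembles therefore give new topologies, but they cannot give control of $W_1$.

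**Open questions.** The smallest $m$ with $\mathcal A_m\ne\emptyset$ lies between $4$ and $10$, and we do not know its value. Nor do we know how fast $m$ must grow as $\alpha\uparrow3/4$. The sizes produced by our construction for $\alpha\ge1/2$ are large, and we make no claim about the practical performance of these scores.

## 5 Proofs

We repeatedly use the equivalence of all norms on polynomials of bounded degree in a bounded number of variables. On a fixed simplex or cube, the supremum of such a polynomial controls its coefficients, its derivatives and its values on a larger fixed set. If the polynomial is nonnegative, its supremum is comparable to its integral against any fixed integrable weight that is positive almost everywhere. We refer to these facts as *norm equivalence*. In particular, the kernel of a polynomial $F$ satisfies
$$|k(x_1,\dots,x_m)|\lesssim\sup\big\{|F(\mu)|:\operatorname{supp}\mu\subset\{x_1,\dots,x_m\}\big\}. \tag{5}$$
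Unless stated otherwise, implicit constants depend only on $m$.

### 5.1 Proofs related to Section 2

**Proof of Proposition 2.** Given a fair score, put $\Phi(\nu)=\int S(\delta_y,\delta_y)\,\nu(\mathrm dy)-S(\nu,\nu)$. This is a polynomial. For each $\mu$, the affine function $\nu\mapsto\Phi(\nu)-D(\mu,\nu)$ lies below $\Phi$ and touches it at $\mu$. Hence $\Phi$ is convex, and (1) holds when $\mu$ is in the relative interior of a finite simplex containing $\nu$. By continuity in the weights, (1) holds everywhere.

Let $\phi(t)=\Phi(\nu+t(\mu-\nu))$. The polynomial $D(\nu+t(\mu-\nu),\nu)$ has degree at most $m$ in $t$, and its derivative is $t\phi''(t)$. So $\Phi$ has degree at most $m$ on every segment, hence on every simplex.

Conversely, the score (2) has divergence (1). The last assertion follows by integrating (1), with $\nu=\delta_y$, against $\mu(\mathrm dy)$. ∎

**Proof of Proposition 3.** Let $\mu_t=(1-t)\mu+t\nu$ and
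$$J(\mu,\nu)=\tfrac12\Phi(\mu)+\tfrac12\Phi(\nu)-\Phi(\mu_{1/2}).$$
The quantities $D(\mu,\nu)$, $D(\nu,\mu)$ and $J(\mu,\nu)$ are the integrals of the nonnegative polynomial $t\mapsto Q_{\mu_t}(\nu-\mu)$ against $1-t$, $t$ and $\frac12(t\wedge(1-t))$. Therefore
$$D(\mu,\nu)\asymp D(\nu,\mu)\asymp J(\mu,\nu)\asymp\max_{0\le t\le1}Q_{\mu_t}(\nu-\mu),\qquad D(\mu,\mu_t)\lesssim t^2D(\mu,\nu). \tag{6}$$

Now consider a chain $\mu_0,\dots,\mu_n$ and the convex polynomial $F=D(\mu_0,\cdot)$. Choose $j$ maximizing $F(\mu_j)$, call the maximum $F^*$, and let $\sigma=\mu_j-\mu_0$. By convexity, and since $F'(\mu_0;\cdot)=0$,
$$F^*\le F'(\mu_j;\sigma)=\sum_{i=1}^j\int_0^1Q_{(1-t)\mu_{i-1}+t\mu_i}(\sigma,\mu_i-\mu_{i-1})\,\mathrm dt.$$
On the convex hull of $\mu_0,\mu_j,\mu_{i-1},\mu_i$ we have $0\le F\le F^*$. Norm equivalence gives $Q_\lambda(\sigma)\lesssim F^*$ at every point $\lambda$ of this hull. The Cauchy–Schwarz inequality and (6) yield $F^*\lesssim\sqrt{F^*}\sum_iD(\mu_{i-1},\mu_i)^{1/2}$, which proves the claim. ∎

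### 5.2 Proofs related to Section 3.2

In this subsection, $\Phi$ is the potential of a translation invariant fair score. Except in Lemma 12, measures are finitely supported in $\mathbb Z$. By (1),
$$P(\mu):=D(\delta_0,\mu)=\Phi(\mu)+\int\rho\,\mathrm d\mu\ \ge0. \tag{7}$$
Let $V(R)$ be the maximum of $-\Phi$ over measures supported in $\{0,\dots,R\}$. By (6), $D(\mu,\nu)\lesssim V(R)$ whenever $\mu$ and $\nu$ are supported in a common interval of length $R$. By (7) and Proposition 3,
$$V(R)\le\max_{0\le x\le R}\rho(x),\qquad V(2R)\lesssim V(R). \tag{8}$$

**Lemma 12.** *Let $F$ be a polynomial of degree at most $m$ on the finitely supported probability measures on $\mathbb Z$, or on $\mathbb R$. If $F$ is bounded on $\{\mu:\int|x|^\alpha\mathrm d\mu\le1\}$, then its kernel is $O\big(\prod_i\langle x_i\rangle^\alpha\big)$.*

**Proof.** Let $\sigma_i=\delta_{x_i}-\delta_0$. The polynomial $F(\delta_0+\sum_it_i\langle x_i\rangle^{-\alpha}\sigma_i)$ is bounded on $[0,1/m]^m$, uniformly in the $x_i$. For $I\subset\{1,\dots,m\}$, its coefficient of $\prod_{i\in I}t_i$ is a positive integer times
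$$k\big((\sigma_i)_{i\in I},\delta_0,\dots,\delta_0\big)\prod_{i\in I}\langle x_i\rangle^{-\alpha}.$$
These numbers are therefore uniformly bounded. It remains to expand $k(\delta_0+\sigma_1,\dots,\delta_0+\sigma_m)$. ∎

#### 5.2.1 Proof of Proposition 7

Here constants may depend on the score and on $\alpha$. By (8), $V(R)\lesssim R^{2\alpha}$. We add to $\mu$ an amount $c$ of moment located at infinity, and show that this costs nothing when $\mu=\delta_0$.

*Step 1: a quadratic bound.* Let $\mu$ be supported in $[-n,n]$, with $n\ge1$. Let $w$ be a finitely supported positive measure on $\{|x|\ge n\}$ with $\int|x|^\alpha\mathrm dw=1$, and put $\sigma=w-w(\mathbb Z)\mu$. For $0\le c\le n^\alpha$, the measure $\mu+c\sigma$ is the mixture of the probability measures $\mu+c|x|^{-\alpha}(\delta_x-\mu)$ with weights $|x|^\alpha w(\{x\})$. Since $D(\mu,\delta_x)\lesssim V(2|x|)$, convexity and (6) give
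$$D(\mu,\mu+c\sigma)\lesssim c^2,\qquad0\le c\le n^\alpha. \tag{9}$$
In particular, the coefficient of $c^j$ in this polynomial is $O(n^{(2-j)\alpha})$.

Taking $\mu=\delta_0$ and $n=1$ shows that Lemma 12 applies to $P$. The kernel $k$ of $P$ is thus a bounded $m$-linear form on the space $E$ of signed measures on $\mathbb Z$ normed by $\int\langle x\rangle^\alpha\mathrm d|\sigma|$.

*Step 2: passing to infinity.* For an increasing sequence of integers $n_i$, let $\nu_i$ be uniform on $\{n_i<|x|\le2n_i\}$. Put $c_i=\int|x|^\alpha\mathrm d\nu_i\asymp n_i^\alpha$ and $v_i=\nu_i/c_i$. The $v_i$ are bounded in $E$, and $\tau_yv_i-v_i\to0$ in $E$ for each $y$.

By successive diagonal extractions, we can arrange that:

- $k(\mathbf x,v_j)$ converges to a limit $k_\infty(\mathbf x)$ for each $\mathbf x\in\mathbb Z^{m-1}$;
- $k_\infty(\mathbf x,v_i)$ converges for each $\mathbf x\in\mathbb Z^{m-2}$;
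- $\sup_{j>i}|k(\mathbf x,v_i,v_j)-k_\infty(\mathbf x,v_i)|\to0$ as $i\to\infty$, for each $\mathbf x\in\mathbb Z^{m-2}$.

The form $k_\infty$ is also bounded on $E$. Define the polynomials
$$p_1(\mu)=m\,k_\infty(\mu,\dots,\mu),\qquad p_2(\mu)=m(m-1)\lim_ik_\infty(\mu,\dots,\mu,v_i).$$
Let $w_n=n^{-1}\sum_{n<i\le2n}v_i$ and $\sigma_n=w_n-w_n(\mathbb Z)\mu$. Since $w_n(\mathbb Z)\to0$, we have $P'(\mu;\sigma_n)\to p_1(\mu)$. We also have $Q_\mu(\sigma_n)\to p_2(\mu)$, because the terms with $i=j$ contribute $O(1/n)$. The higher coefficients vanish in the limit by Step 1. Hence
$$P(\mu+c\sigma_n)\longrightarrow p(\mu,c):=P(\mu)+c\,p_1(\mu)+\tfrac12c^2p_2(\mu),\qquad c\ge0. \tag{10}$$
The limit is the same for any sequence of the form $\mu+cw_n+o(1)$ in $E$. Therefore $p$ is jointly convex in $(\mu,c)$. Letting $c\to\infty$ shows that $p_2$ is convex and nonnegative.

*Step 3: translations.* By (7), $P(\tau_y\lambda)-P(\lambda)=\int(\rho(x+y)-\rho(x))\,\lambda(\mathrm dx)$. Apply this to $\lambda=\mu+c\sigma_n$, for which $\tau_y\lambda=\tau_y\mu+cw_n+o(1)$ in $E$. We find that $\ell(y)=\lim_n\int(\rho(x+y)-\rho(x))\,w_n(\mathrm dx)$ exists and that
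$$p_1(\tau_y\mu)=p_1(\mu)+\ell(y),\qquad p_2(\tau_y\mu)=p_2(\mu).$$
The first identity implies $\ell(-y)=-\ell(y)$.

*Step 4: the infimum of $p_2$ is zero.* Given $\varepsilon>0$, choose $\mu$ with $p_2(\mu)\le\inf p_2+\varepsilon$. On the segment from $\mu$ to $\tau_y\mu$, the convex polynomial $p_2$ oscillates by at most $\varepsilon$. Hence $|p_2'(\mu;\tau_y\mu-\mu)|\lesssim\varepsilon$. Convexity of $p(\cdot,c)$ on this segment gives
$$c\,p_1'(\mu;\tau_y\mu-\mu)\le D(\mu,\tau_y\mu)+c\,\ell(y)+C\varepsilon c^2.$$
Integrate against the symmetric measure $\nu_i$. For large $i$,
$$c\,p_1'(\mu;\mu*\nu_i-\mu)\le Cc_i^2+C\varepsilon c^2,$$
with $C$ independent of $\mu$ and $\varepsilon$.

Since $(\mu*\nu_i-\mu)/c_i-v_i\to0$ in $E$, we have $p_1'(\mu;\mu*\nu_i-\mu)/c_i\to p_2(\mu)$. The choice $c=c_i/\sqrt\varepsilon$ now gives $p_2(\mu)\lesssim\sqrt\varepsilon$. Thus $\inf p_2=0$.

*Step 5: return to $\delta_0$.* For any $\mu$, put $\mu_t=(1-t)\delta_0+t\mu$. Joint convexity gives $p(\mu_t,tc)\le t\,p(\mu,c)$. Letting $c\to\infty$, we get $0\le p_2(\mu_t)\le2p_2(\mu)$ for $t\in[1/2,1]$. By norm equivalence, $p_2(\delta_0)\lesssim p_2(\mu)$, so $p_2(\delta_0)=0$.

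Moreover $p_1(\delta_0)=0$, because $P'(\delta_0;\cdot)=0$. By (10), the measures $(1-w_n(\mathbb Z))\delta_0+w_n$ satisfy $P\to0$. Their moment of order $\alpha$ equals $1$, and (6) allows us to exchange the arguments of $D$. ∎

#### 5.2.2 Proof of Proposition 9

If $m\le3$, then $Q_\mu$ is affine in $\mu$. By (6) and invariance,
$$\rho(x)\lesssim Q_{\delta_0}(\delta_x-\delta_0)+Q_{\delta_0}(\delta_{-x}-\delta_0),$$
which proves the last assertion.

For general $m$, let $\theta\ge1$ and suppose that $V(R)/R^\theta$ is unbounded. Take a large $R$ at which this ratio sets a record, and divide the score by $V(R)$. Then
$$V(R)=1,\qquad V(h)\le(h/R)^\theta\ \ (h\le R),\qquad Q_{\delta_x}(\delta_y-\delta_x)\le\zeta\ \ (|x-y|\le2R),$$
where $\zeta\to0$ along the records.

All measures below are supported in $\{0,\dots,2R\}$, where $|\Phi|\lesssim1$ by (8). Also by (8), there is $z\in\{1,\dots,R\}$ with $\rho(z)\ge1$. Define
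$$f(\mu)=D(\mu,\delta_z),\qquad b(\mu)=Q_\mu(\delta_z-\mu).$$
Then $f(\delta_0)\ge1$, $f(\delta_z)=0$, $0\le b\lesssim1$ and $b(\delta_x)\le\zeta$.

*Step 1: estimates along a segment.* Given $\mu_0,\mu_1$, put $\mu_s=(1-s)\mu_0+s\mu_1$ and
$$\kappa(s,t)=\partial_s^2\,\Phi\big((1-t)\mu_s+t\delta_z\big)\ge0,\qquad e_0=\max_s\kappa(s,0),\qquad e_1=\max_{s,t}\kappa(s,t),$$
with $s,t\in[0,1]$. Then $e_0\le e_1\lesssim1$, and $e_0\asymp D(\mu_0,\mu_1)$ by (6). We claim that $b^*=\max_sb(\mu_s)$ satisfies
$$|\partial_sf(\mu_s)|\le\sqrt{e_0b^*},\qquad b^*\lesssim b(\mu_0)+b(\mu_1)+e_0^{1/3}e_1^{2/3}. \tag{11}$$
The first inequality follows from $\partial_sf(\mu_s)=-Q_{\mu_s}(\mu_1-\mu_0,\delta_z-\mu_s)$. By norm equivalence, it implies $|\partial_s^2f(\mu_s)|\lesssim\sqrt{e_0b^*}$.

For the second inequality, expand in $t$:
$$\Phi\big((1-t)\mu_s+t\delta_z\big)=(1-t)\Phi(\mu_s)-tf(\mu_s)+\tfrac12t^2b(\mu_s)+\cdots.$$
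The polynomial $\kappa$ is nonnegative and all its coefficients are $O(e_1)$. Differentiating twice in $s$, we obtain
$$-\partial_s^2b(\mu_s)\le C\Big(\frac{e_0}{t^2}+\frac{\sqrt{e_0b^*}}t+e_1t\Big),\qquad0<t\le1.$$
So $b^*$ exceeds $\max(b(\mu_0),b(\mu_1))$ by at most the right-hand side. Absorbing the middle term gives $b^*\lesssim b(\mu_0)+b(\mu_1)+e_0t^{-2}+e_1t$. Take $t=(e_0/e_1)^{1/3}$, or let $t\to0$ if $e_0=0$. This proves (11).

*Step 2: a first bound on $b$.* If $\mu$ is supported in an interval of length $h$, then
$$b(\mu)\lesssim\zeta+V(h)^{1/3}. \tag{12}$$
For measures with at most $m$ atoms, this follows from at most $m-1$ applications of (11), starting from Dirac masses. Since $b$ is a polynomial of degree at most $m$, the general case follows from (5).

*Step 3: a scale at which $e_1$ is small.* Let $K$ be a large integer, to be fixed in terms of $m$. Put
$$h_i=(2K)^i\Big\lfloor\frac R{K(2K)^K}\Big\rfloor,\qquad0\le i\le K,$$
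and let $u_h$ be uniform on $\{0,\dots,h-1\}$. For $\mu$ supported in $\{0,\dots,R\}$, define
$$\Gamma(\mu)=\frac1R\sum_{y=0}^{R-1}\int_0^1\Phi\big((1-t)\tau_y\mu+t\delta_z\big)\,\mathrm dt.$$
This function is convex, $|\Gamma|\lesssim1$, and a translation by $j$ changes it by $O(|j|/R)$.

Fix $i<K$, and write $h=h_i$, $L=Kh$ and $\lambda=\frac12(u_h+\tau_Lu_h)$. Let $e_1(y)$ be the quantity $e_1$ for the pair $(\tau_yu_h,\tau_{y+L}u_h)$. The measure $u_{h_{i+1}}$ is the average of the $\tau_{jh}\lambda$ for $0\le j<K$. Norm equivalence and convexity therefore give
$$\frac1R\sum_{y=0}^{R-1}e_1(y)\asymp\tfrac12\Gamma(u_h)+\tfrac12\Gamma(\tau_Lu_h)-\Gamma(\lambda)\le\Gamma(u_{h_i})-\Gamma(u_{h_{i+1}})+C\frac{h_{i+1}}R.$$
The right-hand sides sum to $O(1)$ over $i<K$. We can thus fix $i$ such that the average of $e_1(y)$ is $O(1/K)$.

*Step 4: conclusion.* Let $x=L/R$ and $f_y=f(\tau_yu_h)$. For large $R$, we have $x_K\le x\le1/(2K)$ with $x_K=\frac12(2K)^{-K}$. Each pair of Step 3 has $e_0\lesssim V(2L)\lesssim x^\theta$. By (11), (12) and Jensen's inequality,
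$$\frac1R\sum_{y=0}^{R-1}|f_y-f_{y+L}|\lesssim x^{\theta/2}\big(\zeta+x^{\theta/3}K^{-1/3}\big)^{1/2}.$$

For $0\le y<L$, the first inequality in (11) gives
$$|f_y-f(\delta_0)|+|f_{z+y}-f(\delta_z)|\lesssim V(2L)^{1/2}\le K^{-1/2}.$$
Hence, for $K$ large enough,
$$\sum_{y=0}^{z-1}(f_y-f_{y+L})=\sum_{y=0}^{L-1}(f_y-f_{z+y})\ge L/2.$$
Comparing the two estimates, we obtain
$$1\le Cx^{\theta-2}\zeta+Cx^{4\theta/3-2}K^{-1/3},$$
with $C$ depending only on $m$.

Fix $K$ so that, in addition, $CK^{-1/3}\le1/4$. Then fix $\theta_m\in[1,3/2)$ so that $x_K^{4\theta_m/3-2}\le2$. For $\theta\ge\theta_m$ we get $1/2\le C\zeta/x_K$, which fails as $\zeta\to0$. Hence $V(R)=O(R^\theta)$, and the result follows from $\rho(x)\lesssim V(|x|)$. ∎

### 5.3 Proof of Proposition 10

We work on $\mathbb R$ until Section 5.3.4. Constants may now depend on all the exponents introduced below. The letters $r$ and $h$ range over the integer powers of $2$. For a function $F$ of measures, $F_r$ denotes $F$ applied to the image of the measure under $x\mapsto x/r$. We abbreviate $F'(\mu;\sigma)$ and $F''(\mu;\sigma)$ to $F'$ and $F''$. The variables $X,X'$ are independent with law $\mu$.

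#### 5.3.1 Window functionals and a reduction

For $\eta\in(0,1)$, define
$$B(\sigma)=\frac\eta2\int_{\mathbb R}|\hat\sigma(\xi)|^2(1+|\xi|)^{-1-\eta}\,\mathrm d\xi.$$
Then $0\le B(\mu)\le1$, $|B'|\le2B(\sigma)^{1/2}$ and $B''=2B(\sigma)$. A change of variables gives
$$h^\eta B_h(\sigma)\le B(\sigma),\qquad h\le1. \tag{13}$$

Let $\chi=\mathbf 1_{[0,1)}$ and $\bar\sigma=\chi*\sigma$, so that $\bar\sigma(x)=\sigma((x-1,x])$. Since $|\hat\chi(\xi)|\lesssim(1+|\xi|)^{-1}$, the squared norm of $\bar\sigma$ in the Sobolev space $H^{(1-\eta)/2}(\mathbb R)$ is $O(B(\sigma))$. This space embeds in $L^2$ and in $L^{2/\eta}$ (Di Nezza et al., 2012, Theorem 6.5). Hence
$$\|\bar\sigma\|_2^2+\|\bar\sigma\|_{2/\eta}^2\lesssim B(\sigma). \tag{14}$$

**Lemma 13.** *Let $0<\beta<1$ and $0<\gamma\le3$ with $\beta\gamma<1$. Put $Z(\mu)=\int(|x|\wedge1)^\beta\mathrm d\mu$. Then*
$$\int|\bar\mu-\chi|=2\int(|x|\wedge1)\,\mathrm d\mu\le2Z,\qquad\int|\bar\mu-\chi|^3\lesssim Z^\gamma.$$

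**Proof.** The identity holds for Dirac masses. It extends to mixtures because $\bar\mu-\chi$ is nonpositive on $[0,1)$ and nonnegative elsewhere. At a point at distance $s$ from $\{0,1\}$,
$$|\bar\mu-\chi|\le\mu(|y|\ge s)\le1\wedge Z(s\wedge1)^{-\beta}.$$
The region $s\le1$ therefore contributes at most $4Z^\gamma\int_0^1s^{-\beta\gamma}\mathrm ds$ to the last integral. The region $s>1$ contributes at most $Z^2\cdot2Z$. ∎

Let $g$ be a nonzero polynomial, concave on $[0,1]$, with $g(0)=g(1)=0$. Then $g(u)\asymp u(1-u)$ on $[0,1]$, and
$$a(\mu):=\int g(\bar\mu(x))\,\mathrm dx\asymp\int\bar\mu(1-\bar\mu)=\mathbb E\big[|X-X'|\wedge1\big]. \tag{15}$$
The polynomial $a$ is concave and translation invariant, with $a''=\int g''(\bar\mu)\bar\sigma^2$. Its kernel is bounded and continuous, because $\int\bar\mu^j=\mathbb E(1-R_j)_+$.

Call a polynomial *admissible* if it has a continuous kernel, is bounded on $\{\int|x|^\alpha\mathrm d\mu\le1\}$, and is the sum of a translation invariant polynomial and a linear term.

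The series of polynomials below have bounded degree and converge uniformly on measures supported in any fixed bounded set. By (5), their kernels converge locally uniformly. They can be differentiated term by term by norm equivalence.

**Lemma 14.** *Let $0<\alpha<1$ and $\theta>2\alpha$. Suppose that $G$ is admissible and that, for all $\mu\in\mathcal P_f$ and all directions $\sigma\ne0$,*
$$G''\gtrsim\sum_{r\ge1}r^\theta\,\frac{(a_r'')^2}{B_r(\sigma)}. \tag{16}$$
*Put $A=\sum_{r\ge1}r^\alpha a_r$ and $B^*=c_0\sum_{r\ge1}r^{2\alpha-\theta}B_r$, where $c_0=1-2^{2\alpha-\theta}$. For large $\Lambda$, Equations (4) and (2) define a continuous translation invariant fair score on $\mathbb R$. It satisfies (3), has a nonnegative divergence on $\mathcal P^\alpha\times\mathcal P^\alpha$, and metrizes $\mathcal P^\alpha$.*

**Proof.** We have $0\le B^*(\mu)\le1$ and $|(B^*)'|\le2B^*(\sigma)^{1/2}$. The cross term in the second derivative of $A^2(1+B^*/16)$ is thus bounded by
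$$\tfrac12A|A'|B^*(\sigma)^{1/2}\le(A')^2+\tfrac1{16}A^2B^*(\sigma).$$
It follows that
$$\big(A^2(1+B^*/16)\big)''\ge(A')^2+\tfrac1{16}A^2B^*(\sigma)-3A|A''|.$$
Applying the arithmetic-geometric mean inequality at each scale,
$$3A|A''|\le\tfrac1{16}A^2B^*(\sigma)+\frac{36}{c_0}\sum_{r\ge1}r^\theta\frac{(a_r'')^2}{B_r(\sigma)}.$$
For large $\Lambda$, (16) gives $\Phi''\ge2B(\sigma)+(A')^2$. So $\Phi$ is convex. Integrating along a segment and using norm equivalence, we find $c>0$ such that
$$D(\mu,\nu)\ge B(\mu-\nu)+c\,\big(A(\mu)-A(\nu)\big)^2,\qquad\mu,\nu\in\mathcal P_f. \tag{17}$$

By (15), $A(\mu)\lesssim\mathbb E|X-X'|^\alpha$, so $\Phi$ is admissible. By Lemma 12, its kernel is $\prod_i\langle x_i\rangle^\alpha$ times a bounded continuous function. This gives (3). Convergence in $W_\alpha$ implies the weak convergence of the finite measures $\langle x\rangle^\alpha\mu_n$ and of their products. Hence $D$ is continuous on $\mathcal P^\alpha\times\mathcal P^\alpha$, which proves one implication in Definition 5.

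For $R\ge1$, let $A^{>R}=\sum_{r>R}r^\alpha a_r$. With $U=|X-X'|$, (15) gives
$$\mathbb E\big[U^\alpha\mathbf 1_{U>2R}\big]\lesssim A^{>R}(\mu)\lesssim\mathbb E\big[U^\alpha\wedge R^{\alpha-1}U\big]. \tag{18}$$
Each $a_r$ is weakly continuous, so the upper bound shows that $A$ is continuous on $\mathcal P^\alpha$. By density, (17) and translation invariance extend to $\mathcal P^\alpha$.

Suppose now that $D(\mu_n,\mu)\to0$. By (17), $\hat\mu_n\to\hat\mu$ locally in measure. The integrals of Schwartz functions therefore converge, and $\mu_n\to\mu$ weakly. Also $A(\mu_n)\to A(\mu)$, so $A^{>R}(\mu_n)\to A^{>R}(\mu)$ for every $R$. By (18), $|X_n-X_n'|^\alpha$ is uniformly integrable. Since $X_n'$ is tight and independent of $X_n$, so is $|X_n|^\alpha$. Thus $W_\alpha(\mu_n,\mu)\to0$. ∎

#### 5.3.2 Ten points for $\alpha<1/2$

Take $g(u)=u-2u^3+u^4$, $\beta=\alpha$ and any $\eta$. Choose $\theta$ and $\gamma\le3$ with $2\alpha<\theta<\alpha\gamma<1$. Define
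$$G(\mu)=\sum_{r\ge1}r^\theta\Big(2\int\big(|x/r|\wedge1\big)\,\mathrm d\mu-a_r(\mu)\Big).$$
We have $g(1-u)=g(u)$ and $|g(u)-u|\le2u^3$. By Lemma 13, the bracket is $O(Z_r^\gamma)$, and $Z_r\le r^{-\alpha}\int|x|^\alpha\mathrm d\mu$. The linear part of the series converges separately because $\theta<1$. Hence $G$ is admissible.

By (14), $|a_r''|\lesssim B_r(\sigma)$. Since $G''=\sum_{r\ge1}r^\theta|a_r''|$, condition (16) holds. The polynomial (4) has degree at most $2\cdot4+2=10$. This is Example 3.

#### 5.3.3 The general case $\alpha<3/4$

The previous series diverges for $\theta\ge1$, because $a$ is of first order in the spread of a concentrated measure. We start instead from a smooth MMD and cancel its Hessian at the Dirac masses. The resulting polynomial need not be convex, but its defect is absorbed when we sum over scales.

Since $\alpha<3/4$, we can choose successively $\beta,\theta,\gamma$ and a small $\eta\in(0,1)$ such that
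$$\tfrac23\alpha<\beta<\alpha\wedge\tfrac12,\qquad2\alpha<\theta<3\beta,\qquad2<\gamma<3\wedge\tfrac1\beta,$$
$$\gamma(1-\eta)\ge2+\eta,\qquad\theta':=3\beta-4\eta>\theta.$$
We define $g$ by $g''(u)=-u^3(1-u)^3$ and $g(0)=g(1)=0$.

*Step 1: functionals that are flat at Dirac masses.* Put
$$\omega(\mu)=\mathbb E\big[(|X-X'|\wedge1)^\beta\big]\le1,\qquad w=\bar\mu(1-\bar\mu).$$
Some translate of $\mu$ satisfies $Z\le\omega$, and $w\le|\bar\mu-\chi|$ always holds. Lemma 13 therefore gives $\int w^3\lesssim\omega^\gamma$. By Hölder's inequality and (14), and then by the Cauchy–Schwarz inequality,
$$|a''|=\int w^3\bar\sigma^2\lesssim\omega^{2+\eta}B(\sigma),\qquad\int w^3|\bar\sigma|\lesssim\omega^{2+\eta}B(\sigma)^{1/2}. \tag{19}$$

Let $\pi(u)=630\int_0^uv^4(1-v)^4\mathrm dv$, so that $\pi(1)=1$. In $L^2(\mathbb R)$, whose norm we write $\|\cdot\|$, define
$$M\mu=\chi*\bar\mu,\qquad N(\mu)=\chi*\pi(\bar\mu),\qquad\Delta(\mu)=M\mu-N(\mu).$$
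The map $M$ is a mean embedding, and $N$ agrees with it at Dirac masses. On $[0,1]$ we have $|u-\pi(u)|\lesssim u(1-u)$ and $|\pi'(u)|+|\pi''(u)|\lesssim u^3(1-u)^3$. Since $\|\chi*f\|\le\|f\|_1$, Equations (15) and (19) yield
$$\|\Delta\|\lesssim\omega,\qquad\|N'\|\lesssim\omega^{2+\eta}B(\sigma)^{1/2},\qquad\|N''\|\lesssim\omega^{2+\eta}B(\sigma). \tag{20}$$

Finally, let
$$H(\mu)=\|M\delta_0\|^2-\|M\mu\|^2=\tfrac12\mathbb E\|M\delta_X-M\delta_{X'}\|^2.$$
As $M\delta_0$ is the hat function on $[0,2]$, we have $H\asymp\mathbb E[(|X-X'|\wedge1)^2]$. Consequently,
$$0\le H\le\tfrac23,\qquad\omega^{2/\beta}\lesssim H\lesssim\omega,\qquad H''=-2\|M\sigma\|^2. \tag{21}$$
Both $H$ and $\|\Delta\|^2$ are translation invariant polynomials with continuous kernels.

*Step 2: flattening the MMD.* Let $q=\|\Delta\|^2+\frac12H^2$, and let $q_0$ be an upper bound for $q$. For an integer $n\ge1$, define $\psi$ by $\psi(0)=0$ and $\psi'(x)=1-(1-x/q_0)^n$. It is convex on $[0,q_0]$. Put
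$$\Psi^{(1)}=-H-\|\Delta\|^2+\psi(q).$$
We have $(\|\Delta\|^2)''=2\|M\sigma\|^2+\mathcal E$, where
$$\mathcal E=-4\langle M\sigma,N'\rangle+2\|N'\|^2-2\langle\Delta,N''\rangle.$$
By (20), $|\mathcal E|\lesssim\omega^\eta\big(\omega\|M\sigma\|^2+\omega^3B(\sigma)\big)$. Dropping the nonnegative terms $\psi''(q)(q')^2$ and $\psi'(q)(H')^2$, we obtain
$$(\Psi^{(1)})''\ge\psi'(q)(2-2H)\|M\sigma\|^2-(1-\psi'(q))|\mathcal E|.$$

Let $\zeta_n=\sup_\mu(1-\psi'(q))\,\omega^\eta$. Since $q\gtrsim\omega^{4/\beta}$, we have $\zeta_n\to0$. Moreover $\psi'(q)\ge\psi'(q)\omega^2\ge\omega^2-\zeta_n\omega$. Therefore
$$(\Psi^{(1)})''\ge\tfrac23\omega^2\|M\sigma\|^2-C\zeta_n\big(\omega\|M\sigma\|^2+\omega^3B(\sigma)\big), \tag{22}$$
with $C$ independent of $n$.

*Step 3: a cubic term.* For $\varepsilon\in(0,1)$, define the concave polynomial
$$T=H+\varepsilon\sum_{h\le1}h^\beta a_h.$$
By (15), the sum is comparable to $\omega$. Thus $\omega^{2/\beta}+\varepsilon\omega\lesssim T\lesssim\omega$, with constants independent of $\varepsilon$.

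The cross term in the second derivative of $T^3(1+B/16)$ is bounded by $\frac34T^2|T'|B(\sigma)^{1/2}\le\frac94T(T')^2+\frac1{16}T^3B(\sigma)$. Hence
$$\big(T^3(1+B/16)\big)''\ge3T(T')^2+\tfrac1{16}T^3B(\sigma)-4T^2|T''|.$$
Next,
$$(T\|\Delta\|^2)''=T''\|\Delta\|^2+4T'\langle\Delta,\Delta'\rangle+2T\|\Delta'\|^2-2T\langle\Delta,N''\rangle.$$
Since $\|\Delta\|\lesssim\omega\lesssim T/\varepsilon$, the second term is at least $-T\|\Delta'\|^2-C\varepsilon^{-2}T(T')^2$. We also have $\|\Delta'\|^2\ge\frac12\|M\sigma\|^2-\|N'\|^2$. By (20), there is a constant $C_\varepsilon\ge1$ such that
$$(T\|\Delta\|^2)''\ge\tfrac12T\|M\sigma\|^2-C_\varepsilon\big(T(T')^2+T^3B(\sigma)+T^2|T''|\big).$$
With $\lambda=1/(32C_\varepsilon)$, the polynomial $\Psi^{(2)}=T^3(1+B/16)+\lambda T\|\Delta\|^2$ therefore satisfies
$$(\Psi^{(2)})''\ge\tfrac\lambda2T\|M\sigma\|^2+\tfrac1{32}T^3B(\sigma)-5T^2|T''|. \tag{23}$$

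We now estimate the last term with constants independent of $\varepsilon$. Distinguishing the cases $\omega\le\varepsilon^{\beta/4}$ and $\omega>\varepsilon^{\beta/4}$ shows that $\varepsilon\omega^2\lesssim\varepsilon^{\beta/4}T$. By (19) at scale $h$,
$$\varepsilon|a_h''|\lesssim\varepsilon^{\beta/4}T_hB_h(\sigma).$$
Furthermore,
$$h^\beta T^2T_h=(h^{2\eta}T^3)^{2/3}(h^{\theta'}T_h^3)^{1/3}\le h^{2\eta}T^3+h^{\theta'}T_h^3.$$
By (13), $\sum_{h\le1}h^{2\eta}T^3B_h(\sigma)\lesssim T^3B(\sigma)$, which is the term $h=1$ of the sum below. Hence there is $C_0$, independent of $\varepsilon$, such that
$$5T^2|T''|\le C_0\,\omega^2\|M\sigma\|^2+C_0\,\varepsilon^{\beta/4}\sum_{h\le1}h^{\theta'}T_h^3B_h(\sigma). \tag{24}$$

*Step 4: choice of the constants.* First fix $\varepsilon$ so that
$$C_0\,\varepsilon^{\beta/4}\sum_{h\le1}h^{\theta'-\theta}\le\tfrac1{128}.$$
From now on, constants may depend on $\varepsilon$, so that $T\asymp\omega$. Put $\Psi=\Psi^{(2)}+\frac32C_0\Psi^{(1)}$. The first term of (22) cancels the first term of (24). For $n$ large, the second term of (22) is absorbed by the positive terms of (23). We fix such an $n$ and obtain
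$$\Psi''\ge\tfrac1{64}T^3B(\sigma)-C_0\,\varepsilon^{\beta/4}\sum_{h\le1}h^{\theta'}T_h^3B_h(\sigma). \tag{25}$$

*Step 5: size of $\Psi$ near $\delta_0$.* Let $\ell(x)=\|M\delta_x-M\delta_0\|^2\lesssim x^2\wedge1$. Since $H(\mu)=\int\ell\,\mathrm d\mu-\|M\mu-M\delta_0\|^2$,
$$\Psi^{(1)}(\mu)+\int\ell\,\mathrm d\mu=\|M\mu-M\delta_0\|^2-\|M\mu-N(\mu)\|^2+\psi(q).$$
Lemma 13 gives
$$\|M\mu-M\delta_0\|\le2Z,\qquad\|N(\mu)-M\delta_0\|\le\|\pi(\bar\mu)-\chi\|_1\lesssim\int|\bar\mu-\chi|^3\lesssim Z^2.$$
The difference of squares is thus $O(Z^3)$. Since $\omega\le2Z$, we also have $0\le\psi(q)\lesssim q^2\lesssim Z^4$ and $0\le\Psi^{(2)}\lesssim Z^3$. Therefore
$$\widetilde\Psi(\mu):=\Psi(\mu)+\tfrac32C_0\int\ell\,\mathrm d\mu=O(Z^3).$$

*Step 6: summing over scales.* Define
$$G=\sum_{r\in2^{\mathbb Z}}r^\theta\,\widetilde\Psi_r.$$
We have $Z_r\le1\wedge r^{-\beta}\int|x|^\beta\mathrm d\mu$, with $\beta<\alpha$ and $0<\theta<3\beta$. The series thus converges uniformly, and is bounded, on every set of measures with bounded moments of order $\alpha$. Its linear part converges separately because $0<\theta<2$. Hence $G$ is admissible.

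Fix $\mu\in\mathcal P_f$ and a direction $\sigma$. The sum $\Sigma=\sum_rr^\theta T_r^3B_r(\sigma)$ is finite, since $T_r\lesssim Z_r$ and $B_r(\sigma)$ is bounded in $r$. Summing (25) over scales gives
$$G''\ge\Big(\tfrac1{64}-C_0\,\varepsilon^{\beta/4}\sum_{h\le1}h^{\theta'-\theta}\Big)\Sigma\ge\frac\Sigma{128}.$$
By (19), $(a_r'')^2/B_r(\sigma)\lesssim\omega_r^4B_r(\sigma)\lesssim T_r^3B_r(\sigma)$. So (16) holds, and Lemma 14 applies.

#### 5.3.4 Extension to $\mathbb R^d$

Let $S$ be a score given by Lemma 14, and let $\mathrm de$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. The score
$$\int S(e\cdot x_1,\dots,e\cdot x_m;e\cdot y)\,\mathrm de$$
is continuous, has the same size, and satisfies (3). Its divergence is $D_d(\mu,\nu)=\int D(\mu^e,\nu^e)\,\mathrm de$, where $\mu^e$ is the law of $e\cdot X$. This divergence is nonnegative and invariant under isometries. As in Lemma 14, it is continuous for $W_\alpha$.

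Suppose that $D_d(\mu_n,\mu)\to0$. Every subsequence has a further subsequence along which $W_\alpha(\mu_n^e,\mu^e)\to0$ for almost every $e$. These directions contain a basis, so $\|x\|^\alpha$ is uniformly integrable and the subsequence is tight. Each weak limit point has the same characteristic function as $\mu$ on a dense set, and hence equals $\mu$. Thus $W_\alpha(\mu_n,\mu)\to0$. ∎

### 5.4 Proof of Theorem 6

Proposition 10 gives $(0,3/4)\subset\bigcup_m\mathcal A_m$ and $(0,1/2)\subset\mathcal A_{10}$.

Conversely, suppose that a translation invariant fair score of size $m$ metrizes $\mathcal P^\alpha$. By continuity at $\delta_0$ and (6), there is $\varepsilon\in(0,1]$ such that $D(\delta_0,\cdot)$ is bounded on $\{\mu\in\mathcal P_f:\int\|x\|^\alpha\mathrm d\mu\le\varepsilon\}$. For nonzero $x\in\mathbb Z$, the polynomial
$$t\mapsto D\big(\delta_0,\delta_0+t(\delta_x-\delta_0)\big)$$
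is therefore bounded on $[0,\varepsilon|x|^{-\alpha}]$, uniformly in $x$. By norm equivalence, its second derivative at $0$, which is $Q_{\delta_0}(\delta_x-\delta_0)$, is $O(|x|^{2\alpha})$.

If $m\le3$ or $2\alpha\ge\theta_m$, Proposition 9 gives $\rho(x)=O(|x|^{2\alpha})$. Proposition 7 then provides a sequence that converges to $\delta_0$ for $D$ but not for $W_\alpha$, a contradiction. Hence $\mathcal A_2=\mathcal A_3=\emptyset$, and $\mathcal A_m\subset(0,\alpha_m)$ with $\alpha_m=\theta_m/2<3/4$. ∎
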